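# Exact Inference and Learning in Complete Markov Networks from the Margin Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much margin makes structured output prediction tractable on the complete graph. If a unit-norm predictor on $\ell$ labels has margin $\gamma$, a noisy best-response iteration finds its exact prediction in time $\exp(O(1/(\gamma\ell)^2))$ times a polynomial. The same time suffices for learning, with no inference oracle, and the bound extends to Gaussian and polynomial output kernels. Under exponential hardness assumptions the exponent is optimal for both tasks, so the threshold for polynomial time is $\gamma\asymp 1/(\ell\sqrt{\log\ell})$. For binary networks we also obtain the optimal base of the exponential and a sharp bound on the number of stable labelings.

## 1 Introduction

A max-margin Markov network [2] generalizes well when its margin is large, but computing even one of its predictions is $\mathcal{NP}$-hard in general. Marchand, Su, Morvant, Rousu and Shawe-Taylor [1] asked whether the margin can also remove this computational obstacle on the complete output graph. They proved that a sample of random spanning trees retains most of the margin. They also gave a test that certifies exact inference from the $K$ best labelings of each tree. However, the margin alone gave them no polynomial bound on $K$. This paper answers their question quantitatively.

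We first show that a simple randomized iteration outputs each labeling of margin $\gamma$ with probability $\exp(-O(1/(\gamma\ell)^2))$. The margin never exceeds $4/\ell$, and within a constant factor of that value exact inference takes nearly linear time. With the usual indicator features, the exponent does not depend on the number of values per label. We then build a learner that has the same time bound and competes with the best hinge loss on any distribution. Matching conditional lower bounds hold down to $\gamma=\ell^{-3/2}$, where the exponent reaches that of exhaustive search. Finally, we show that *certifying* a prediction is co$\mathcal{NP}$-hard even at margin $\Omega(1/\ell)$. Unless $\mathcal{NP}=\text{co}\mathcal{NP}$, no method that stops with a certificate, including the $K$-best test, can achieve our guarantee.

Approximate inference can defeat learning even on separable data [3]. Existing guarantees use further conditions, such as tight relaxations [4] or a generative model [5], or remove inference from training only [6]. Approximation schemes for dense problems [7, 8] reach additive error $\epsilon$ in our normalization in time roughly exponential in $1/\epsilon^2$. Taking $\epsilon<\gamma$ gives an exponent $\ell^2$ times larger than ours. The closest result is due to Bilu, Daniely, Linial and Saks [9], who use exhaustive sampling [10] to solve locally stable dense Max-Cut exactly. Their method needs an entrywise bound on the weights and has a factor $\log\ell$ in the exponent. Section 3.2 improves their bound. Our plan of giving every isolated solution a guaranteed output probability follows the satisfiability coding lemma [11]. The Gaussian process we use comes from stochastic localization [12, 13], and its relative entropy formula is classical (see [14]). The new step is to show that a margin makes the network's own best response an accurate enough drift for this process.

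## 2 Definitions and Assumptions

Outputs are labelings $\mathbf y\in\mathcal Y=\prod_{i=1}^{\ell}\{1,\dots,r_i\}$, where $\ell\ge2$ and $2\le r_i\le r$. We write $d_H$ for the Hamming distance and $\mathbf y^{i\to a}$ for $\mathbf y$ with its $i$th label replaced by $a$. As in [1], the score and the margin are

$$F(\mathbf w,x,\mathbf y)=\langle\mathbf w,\boldsymbol\phi(x,\mathbf y)\rangle,\qquad \Gamma(\mathbf w,x,\mathbf y)=\min_{\mathbf y'\ne\mathbf y}\,[F(\mathbf w,x,\mathbf y)-F(\mathbf w,x,\mathbf y')].$$

Throughout, $\|\boldsymbol\phi(x,\mathbf y)\|=1$ and $\|\mathbf w\|\le1$. When $\mathbf w$ and $x$ are fixed we write $F(\mathbf y)$. We call $\mathbf y$ **$\gamma$-stable** if $F(\mathbf y)-F(\mathbf y')\ge\gamma$ for every neighbour $\mathbf y'$, that is, whenever $d_H(\mathbf y,\mathbf y')=1$. A labeling of margin $\gamma$ is $\gamma$-stable. The hinge loss is $\mathcal L^\gamma(s)=\max(0,1-s/\gamma)$.

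We consider two families of feature maps, both built on an arbitrary unit input feature vector $\boldsymbol\varphi(x)$.

**Pairwise networks.** Given unit vectors $\boldsymbol\psi_{ij}(a,c)$ and a probability distribution $\pi$ on the edges, let

$$\boldsymbol\phi(x,\mathbf y)=\big(\sqrt{\pi_{ij}}\;\boldsymbol\varphi(x)\otimes\boldsymbol\psi_{ij}(y_i,y_j)\big)_{i<j}.$$

The *complete graph* is the case of uniform $\pi$. An ensemble of $n$ spanning trees, as in [1], has the same kernel as the case $\pi_{ij}=n_{ij}/(n(\ell-1))$, where $n_{ij}$ counts the trees containing $(i,j)$. Let $\Lambda$ be the largest eigenvalue of the Gram matrix of $(\boldsymbol\psi_{ij}(a,c))_{a,c}$, maximized over the edges. Then $\Lambda=1$ for indicator features, and $\Lambda\le r^2$ always.

The natural scale of the margin is $1/\ell$. Indeed, change each label of $\mathbf y$ in turn. Every edge is affected twice, so the $\ell$ score differences sum to at most $4\sum_{i<j}\sqrt{\pi_{ij}}\|\mathbf w_{ij}\|\le4$. Hence $\Gamma\le4/\ell$. On the complete graph with indicator features, $\mathbf w=\boldsymbol\phi(x,\mathbf y)$ attains $2/\ell$.

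**Higher-order networks.** Given a probability vector $(p_0,\dots,p_\ell)$ with $p_0<1$, put $\pi_k=p_k/\binom\ell k$ and

$$\boldsymbol\phi(x,\mathbf y)=\big(\sqrt{\pi_{|S|}}\;\mathbf 1[\mathbf y_S=\mathbf c]\;\boldsymbol\varphi(x)\big)_{S,\mathbf c}.$$

Here $S$ ranges over sets of nodes and $\mathbf c$ over their labelings. The output kernel is $\Pr_S[\mathbf y_S=\mathbf y'_S]$. Forming $S$ from $q$ independent uniform nodes gives the polynomial kernel $(1-d_H/\ell)^q$. Including each node independently with probability $1-e^{-\lambda/\ell}$ gives the Gaussian kernel $e^{-\lambda d_H/\ell}$. For fixed $q$ or $\lambda$, the moment $\sum_kp_kk^4$ is bounded independently of $\ell$.

Pairwise scores are given as tables. Higher-order predictors are given as kernel expansions, whose length counts towards the input size. Arithmetic operations, kernel evaluations and Gaussian draws have unit cost.

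*All proofs, and a remark on finite precision, appear in the supplementary material.*

## 3 Inference by Annealed Best Response

The algorithm uses the following property of the score.

**Definition 1.** *A **field representation of size $L$** for $F$ consists of a map $\boldsymbol\chi:\mathcal Y\to\mathbb R^d$ and affine functions $h_{i,a}(\mathbf u)=b_{i,a}+\langle\mathbf v_{i,a},\mathbf u\rangle$ such that, for all $\mathbf y,\mathbf y',i,a$,*

1. $F(\mathbf y)-F(\mathbf y^{i\to a})=h_{i,y_i}(\boldsymbol\chi(\mathbf y))-h_{i,a}(\boldsymbol\chi(\mathbf y))$,
2. $\|\boldsymbol\chi(\mathbf y)-\boldsymbol\chi(\mathbf y')\|^2\le d_H(\mathbf y,\mathbf y')$,
3. $\sum_{i,a}\|\mathbf v_{i,a}\|^2\le L$.

**Lemma 2.** *For every $\mathbf w$ and $x$, the score has a field representation of size*

$$L=4\Lambda\max_{i<j}\pi_{ij}\quad\text{(pairwise)},\qquad L=\frac2{\ell^2}\sum_kp_kk^4\quad\text{(higher-order)}.$$

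*The numbers $b_{i,a}$, $\langle\mathbf v_{i,a},\boldsymbol\chi(\mathbf y)\rangle$ and $\langle\mathbf v_{i,a},\mathbf v_{j,c}\rangle$ are computable in polynomial time.*

### 3.1 A lower bound on the probability of every stable labeling

Fix times $0=t_0<\dots<t_J$ and let $\Delta_j=t_{j+1}-t_j$. With independent standard Gaussian vectors $\boldsymbol\xi_j$, consider the recursion

$$\mathbf Z_0=0,\qquad \mathbf Z_{j+1}=\mathbf Z_j+\Delta_j\boldsymbol\mu_j+\sqrt{\Delta_j}\,\boldsymbol\xi_j,\tag{1}$$

where each drift $\boldsymbol\mu_j$ is a bounded measurable function of $\mathbf Z_0,\dots,\mathbf Z_j$. We compare it with the process $\mathbf Z^*$ whose drift is a constant target $\mathbf u$, so that $\mathbf Z_j^*\sim\mathcal N(t_j\mathbf u,t_jI)$.

**Lemma 3.** *Suppose that a number $D$ and an event $\mathcal A$ on paths satisfy*

$$\frac12\sum_{j<J}\Delta_j\,\mathbf E\,\|\boldsymbol\mu_j(\mathbf Z^*_0,\dots,\mathbf Z^*_j)-\mathbf u\|^2\le D,\qquad \Pr[\mathbf Z^*\notin \mathcal A]\le\frac1{D+2}.$$

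*Then $\Pr[\mathbf Z\in \mathcal A]\ge e^{-D-2}$.*

It therefore suffices to find a drift that recovers the target from a noisy copy of it. For a stable labeling, the best response does this.

**The algorithm.** Given $\gamma>0$, let $H=L/\gamma^2$ and $t_j=2^{j-1}/\ell$ for $j\ge1$. Let $J\ge 1$ be the first index with $t_J\ge2H(2H+3)$. Start from any labeling $\hat{\mathbf y}^0$ and run (1) with $\boldsymbol\mu_j=\boldsymbol\chi(\hat{\mathbf y}^j)$, where

$$\hat y^j_i=\operatorname*{argmax}_a\;h_{i,a}(\mathbf Z_j/t_j)\qquad(j\ge1).\tag{2}$$

Ties are broken by a fixed rule. Output $\hat{\mathbf y}^J$.

In each round, all nodes respond in parallel to one noisy average of the earlier labelings. There are $J=O(\log(\ell(1+H)))$ rounds.

**Theorem 4.** *One run outputs each $\gamma$-stable labeling with probability at least $\exp(-2L/\gamma^2-3)$.*

The proof charges each node only for the noise levels at which it is likely to respond incorrectly. Summed over all rounds, the charge of node $i$ is at most $2\sum_a\|\mathbf v_{i,a}\|^2/\gamma^2$. Neither the number of rounds nor the number of nodes enters the exponent.

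Let $\mathrm{Infer}(\mathbf w,x,\gamma,\delta)$ return the highest scoring output of $\lceil e^{2H+3}\ln(1/\delta)\rceil$ independent runs.

**Corollary 5.** *If $\Gamma(\mathbf w,x,\mathbf y)\ge\gamma$ and $0<\delta\le1/2$, then $\mathrm{Infer}$ returns $\mathbf y$ with probability at least $1-\delta$. On the complete graph its running time is*

$$O\!\left(\exp\Big(\frac{16\Lambda}{\gamma^2\ell(\ell-1)}\Big)\,\ell^2r^2J\,\ln\frac1\delta\right).$$

*For a fixed polynomial or Gaussian output kernel, it is $\exp(O(1/(\gamma\ell)^2))\ln(1/\delta)$ times a polynomial in the input size.*

The result also covers the random tree ensembles of [1]. Each $n_{ij}$ is binomial with mean $2n/\ell$. By the Chernoff bound, with probability at least $1-\ell^2e^{-2n/(3\ell)}$, the ensemble's value of $L$ is at most twice that of the complete graph.

### 3.2 The sharp exponent for binary labels

For $\mathbf y\in\{\pm1\}^\ell$, a pairwise score is, up to a constant,

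$$F(\mathbf y)=\sum_ib_iy_i+\sum_{i<j}W_{ij}y_iy_j,$$

where $W$ is symmetric with zero diagonal. We assume that its rows $W_i$ are nonzero, since isolated nodes can be solved separately. Following Gardner [16], we measure the margin of each node relative to its own row. Given $\kappa_1,\dots,\kappa_\ell\ge0$, we say that $\mathbf y$ has *node margins* $\boldsymbol\kappa$ if

$$y_i\big(b_i+\langle W_i,\mathbf y\rangle\big)\ge\kappa_i\|W_i\|\quad\text{for all }i.$$

We put

$$B=\sum_{i=1}^\ell\frac1{1+\kappa_i^2}.$$

**Theorem 6.** *For every binary pairwise network and every $\boldsymbol\kappa$, the following hold.*

*(a) Given $\boldsymbol\kappa$, an algorithm running in time $O(\ell^3\log\ell)$ outputs each labeling with node margins $\boldsymbol\kappa$ with probability at least $e^{-3}2^{-B}$.*

*(b) Without knowledge of $\boldsymbol\kappa$, probability $e^{-2B-4}$ is achieved in the same time.*

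*(c) At most $2^B$ labelings have node margins $\boldsymbol\kappa$. Equality holds for any disjoint union of cliques with unit couplings and $\mathbf b=0$, when $1+\kappa_i^2$ is the size of the clique containing $i$.*

At $\boldsymbol\kappa=0$, repeating the algorithm matches exhaustive search. Any fixed positive node margin gives an exponential saving, in polynomial space.

To compare with [9], consider Max-Cut with weighted degrees $\tau_i$. The instance is *$C$-dense* if every edge at $i$ weighs at most $C\tau_i/\ell$. A cut is *$(1+\epsilon)$-locally stable* if, at each node, the cut weight is at least $1+\epsilon$ times the uncut weight. These conditions give $\|W_i\|^2\le C\tau_i^2/\ell$ and $y_i\langle W_i,\mathbf y\rangle\ge\epsilon\tau_i/(2+\epsilon)$, so $B\le C(1+2/\epsilon)^2$. The bound of [9], on both the running time and the number of such cuts, is $\ell^{O(C^2(1+2/\epsilon)^2)}$. Theorem 6 gives at most $2^{C(1+2/\epsilon)^2}$ cuts, and a running time equal to this constant times $O(\ell^3\log\ell)$.

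## 4 Learning without an Inference Oracle

Corollary 5 does not supply the oracle that a structured SVM needs. The intermediate predictors of a learner need not have any margin, and their worst violators need not be stable.

We use the following alternative. If the correct labeling is unstable, one of its neighbours is a violator. If it is stable, it is very likely among the outputs of the runs, and any labeling preferred to it is a violator. This gives a structured perceptron [17] that updates only on verified violations, as in [18], using the single-label constraints of [6].

**Definition 7. Stable-list perceptron.** *Fix $\gamma>0$, a sample size $m\ge2$, and $\alpha,\beta>0$ with $\alpha+\beta<1$. Start with $\mathbf w_1=0$. For $t=1,\dots,m$:*

1. *Predict $\hat{\mathbf y}_t=\mathrm{Infer}(\mathbf w_t,x_t,\beta\gamma,1/m)$.*
2. *If $\hat{\mathbf y}_t\neq\mathbf y_t$, let $\mathbf y'$ be the highest scoring labeling among $\hat{\mathbf y}_t$ and the neighbours of $\mathbf y_t$. Put $\mathbf d_t=\boldsymbol\phi(x_t,\mathbf y_t)-\boldsymbol\phi(x_t,\mathbf y')$.*
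3. *If $\hat{\mathbf y}_t\neq\mathbf y_t$ and $\langle\mathbf w_t,\mathbf d_t\rangle<\beta\gamma$, let $\mathbf w_{t+1}$ be the projection of $\mathbf w_t+\frac{\alpha\gamma}2\mathbf d_t$ onto the unit ball. Otherwise let $\mathbf w_{t+1}=\mathbf w_t$.*

*Draw $t$ uniformly from $\{1,\dots,m\}$ and return the predictor $\hat{\mathbf y}(x)=\mathrm{Infer}(\mathbf w_t,x,\beta\gamma,1/m)$.*

**Theorem 8.** *Let the training examples and a test example $(x,\mathbf y)$ be drawn independently from any distribution. Over these draws and the algorithm's randomness,*

$$\Pr[\hat{\mathbf y}(x)\ne\mathbf y]\le\frac1{1-\alpha-\beta}\left(\inf_{\|\mathbf w\|\le1}\mathbf E\,\mathcal L^\gamma(\Gamma(\mathbf w,x,\mathbf y))+\frac1{\alpha\gamma^2m}\right)+\frac1m .$$

*Training and prediction take time $\exp\big(2L/(\beta\gamma)^2\big)\,\mathrm{poly}(\ell,r,m,1/\gamma)$.*

The benchmark is the hinge loss of the best network under *exact* inference, and the loss on the left counts an error if even one label is wrong. On a distribution separable with margin $\gamma$, a sample of size $O(1/(\gamma^2\epsilon))$ gives risk $\epsilon$. The learned predictor maximizes over a random list. It need not agree with the global maximizer of its own score.

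## 5 Lower Bounds

All results in this section use binary labels and indicator features on the complete graph. We use three hardness assumptions.

- **ETH.** For some $c>0$, no randomized algorithm solves 3-SAT on $n$ variables in time $O(2^{cn})$.
- **SETH.** For every $\epsilon>0$ there is a $k$ such that no randomized algorithm solves $k$-SAT in time $O(2^{(1-\epsilon)n})$.
- **OWF.** For some $c>0$ there are injective functions $f_n$ on $\{0,1\}^n$, with circuits of size $O(n)$, that are hard to invert in the following sense. No randomized algorithm running in time $2^{cn}$, given the circuit, inverts $f_n$ on a uniform input with probability at least $1/2$ for all large $n$.

Decoding linear-time encodable codes [19] provides a candidate for OWF. We use this assumption only for the learning bound, in the manner of [20].

**Lemma 9.** *There is an absolute constant $C_0\ge1$ with the following property. Let $f$ be computed by a NAND circuit with $N\ge2$ wires (inputs and gate outputs), with no repeated gates or outputs, and let $\ell\ge N$. In time $\mathrm{poly}(\ell)$ one can construct input features, a predictor $\mathbf w$, and a partition of the nodes into one nonempty block per wire. Whenever $x$ has a unique preimage under $f$,*

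$$\Gamma(\mathbf w,x,\mathbf y(x))\ge\frac1{\ell\sqrt{C_0N}},$$

*where $\mathbf y(x)$ labels each block with the value of its wire on that preimage.*

**Theorem 10.** *Let $g$ be a nondecreasing, polynomial-time computable, positive integer function with $g(\ell+1)\le2g(\ell)$, $g(\ell)\le\ell$ and $g(\ell)/\log\ell\to\infty$. Put $\gamma=1/(\ell\sqrt{g(\ell)})$, so that $g(\ell)=1/(\gamma\ell)^2$.*

*(a) Under ETH, no algorithm running in time $2^{o(g(\ell))}$ finds a labeling of margin $\gamma$, with probability $2/3$, whenever one exists.*

*(b) Under OWF, no learner with training and prediction time $2^{o(g(\ell))}$ achieves expected risk at most $1/2$ on every distribution separable with margin $\gamma$. This holds whatever form its predictor takes.*

Thus the exponents in Corollary 5 and Theorem 8 have the optimal order. In Theorem 6(a), the constant is optimal too.

**Theorem 11.** *Assume SETH and fix $\epsilon>0$. No algorithm running in time $2^{(1-\epsilon)B}\mathrm{poly}(\ell)$ finds a maximizer of a binary pairwise network with probability $2/3$, even when it is given $\boldsymbol\kappa$ and every maximizer has node margins $\boldsymbol\kappa$.*

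Our algorithm gives no proof that its answer is optimal. The last result shows that such a proof cannot be expected.

**Theorem 12.** *For some absolute constant $c>0$, it is co$\mathcal{NP}$-hard to distinguish networks in which a given labeling has margin at least $c/\ell$ from networks in which it is not a maximizer.*

Suppose a score is decomposed into polynomially many tree scores of polynomial bit length, and the $K$-best test of [1, Lemma 7] succeeds with polynomial $K$. This yields a short, efficiently checkable proof of optimality. So does a tight linear programming relaxation of polynomial size. Unless $\mathcal{NP}=\text{co}\mathcal{NP}$, both approaches must fail on some networks of margin $c/\ell$, although Corollary 5 solves all such networks in nearly linear time.

## 6 Conclusion

The computational cost of large-margin prediction on the complete graph is governed by $1/(\gamma\ell)^2$. Inference and learning take time exponential in this quantity, and under the stated assumptions they cannot be done faster. Both are polynomial when the margin is within a factor $O(\sqrt{\log\ell})$ of the largest possible value, and subexponential in $\ell$ when $\gamma\gg\ell^{-3/2}$. Polynomial-time guarantees at smaller margins require information beyond the value of $\gamma$, such as the node margins of Theorem 6. Our results are worst-case bounds, and the practical behaviour of the algorithm remains to be tested.

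---

# Supplementary Material

Let $\xi$ be a standard Gaussian variable and $Q(s)=\Pr[\xi\ge s]$. We use $Q(s)\le\frac12e^{-s^2/2}$ for $s\ge0$. We also use, for $c>0$,

$$\int_0^\infty Q(c\sqrt t)\,dt=\frac{\mathbf E\max(\xi,0)^2}{c^2}=\frac1{2c^2}.\tag{3}$$

## Lemma 2

*Proof.* **Pairwise networks.** Let $F_{ij}(a,c)=F_{ji}(c,a)$ be the score of edge $(i,j)$. By the definition of $\Lambda$,

$$\sum_{a,c}F_{ij}(a,c)^2\le\Lambda\pi_{ij}\|\mathbf w_{ij}\|^2.$$

Index coordinates by pairs $(j,c)$. Set $b_{i,a}=0$ and

$$\boldsymbol\chi(\mathbf y)_{j,c}=\frac{\mathbf 1[y_j=c]}{\sqrt2},\qquad(\mathbf v_{i,a})_{j,c}=\sqrt2\,F_{ij}(a,c),$$

with $F_{ii}=0$. Then $h_{i,a}(\boldsymbol\chi(\mathbf y))=\sum_{j\ne i}F_{ij}(a,y_j)$, which gives property 1. Property 2 holds with equality. Finally,

$$\sum_{i,a}\|\mathbf v_{i,a}\|^2=4\sum_{i<j}\sum_{a,c}F_{ij}(a,c)^2\le4\Lambda\max_{i<j}\pi_{ij}.$$

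**Higher-order networks.** Put $w_S(\mathbf c)=\langle\mathbf w_{S,\mathbf c},\boldsymbol\varphi(x)\rangle$. Then $F(\mathbf y)=\sum_S\sqrt{\pi_{|S|}}\,w_S(\mathbf y_S)$ and $\sum_{S,\mathbf c}w_S(\mathbf c)^2\le1$.

Index coordinates by labeled sets $(R,\mathbf c)$ with $k=|R|+1\in\{2,\dots,\ell\}$. Set $b_{i,a}=\sqrt{\pi_1}\,w_{\{i\}}(a)$ and

$$\boldsymbol\chi(\mathbf y)_{R,\mathbf c}=\sqrt{\frac{k\pi_k}L}\,\mathbf 1[\mathbf y_R=\mathbf c],\qquad(\mathbf v_{i,a})_{R,\mathbf c}=\begin{cases}\sqrt{L/k}\;w_{R\cup\{i\}}(a,\mathbf c)&i\notin R,\\0&i\in R.\end{cases}$$

Now $h_{i,a}(\boldsymbol\chi(\mathbf y))$ is the sum of the terms of $F(\mathbf y^{i\to a})$ that involve node $i$. This gives property 1. Each $w_S(\mathbf c)^2$ with $|S|\ge2$ appears $|S|$ times in $\sum\|\mathbf v_{i,a}\|^2$, each time with weight $L/|S|$. This gives property 3.

A given node belongs to $\binom{\ell-1}{k-2}$ sets of size $k-1$. Therefore, for $\mathbf y\neq\mathbf y'$,

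$$\frac{\|\boldsymbol\chi(\mathbf y)-\boldsymbol\chi(\mathbf y')\|^2}{d_H(\mathbf y,\mathbf y')}\le\frac2L\sum_{k\ge2}k\pi_k\binom{\ell-1}{k-2}=\frac2L\sum_{k\ge2}\frac{p_k\,k^2(k-1)}{\ell(\ell-k+1)}\le1.$$

The last step uses $k(\ell-k+1)\ge\ell$. This gives property 2.

**Computation.** The pairwise case is explicit. In the higher-order case, let $\mathbf w=\sum_s\theta_s\boldsymbol\phi(x_s,\mathbf y^s)$ and $\lambda_s=\theta_s\langle\boldsymbol\varphi(x_s),\boldsymbol\varphi(x)\rangle$. Let $\nu_I(\mathbf y,\mathbf y')$ count the agreements of two labelings outside the set $I$. Then $b_{i,a}=\pi_1\sum_{s:\,y^s_i=a}\lambda_s$, and

$$\langle\mathbf v_{i,a},\boldsymbol\chi(\mathbf y)\rangle=\sum_{s:\,y_i^s=a}\lambda_s\sum_{k\ge2}\pi_k\binom{\nu_{\{i\}}(\mathbf y^s,\mathbf y)}{k-1},$$

$$\langle\mathbf v_{i,a},\mathbf v_{j,c}\rangle=L\sum_{s:\,y^s_i=a}\ \sum_{s':\,y^{s'}_j=c}\lambda_s\lambda_{s'}\sum_{k\ge2}\frac{\pi_k}k\binom{\nu_{\{i,j\}}(\mathbf y^s,\mathbf y^{s'})}{k-1}.\qquad\square$$

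## Lemma 3

*Proof.* Given the same past, the next steps of $\mathbf Z^*$ and $\mathbf Z$ are Gaussian with covariance $\Delta_jI$, and their means differ by $\Delta_j(\mathbf u-\boldsymbol\mu_j)$. Their relative entropy is $\Delta_j\|\mathbf u-\boldsymbol\mu_j\|^2/2$. By the chain rule, the path laws satisfy $\mathrm{KL}(\mathbf Z^*\|\mathbf Z)\le D$.

Let $p=\Pr[\mathbf Z\in \mathcal A]$ and $q=\Pr[\mathbf Z^*\in \mathcal A]\ge(D+1)/(D+2)$. The data processing inequality gives

$$D\ge q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}\ge q\ln\frac1p-\ln2 .$$

Hence $\ln(1/p)\le(D+1)/q\le D+2$. $\square$

## Theorem 4

*Proof.* Fix a $\gamma$-stable $\mathbf y$ and take $\mathbf u=\boldsymbol\chi(\mathbf y)$. At time $t=t_j>0$, the vector $\mathbf Z_j^*/t$ is distributed as $\mathbf u+\boldsymbol\xi/\sqrt t$. By property 1, $h_{i,y_i}(\mathbf u)-h_{i,a}(\mathbf u)\ge\gamma$ for all $a\ne y_i$. So rule (2), applied to $\mathbf Z^*_j$, can err at node $i$ only if

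$$\langle\mathbf v_{i,y_i},\boldsymbol\xi\rangle\le-\frac{\gamma\sqrt t}2\qquad\text{or}\qquad\langle\mathbf v_{i,a},\boldsymbol\xi\rangle\ge\frac{\gamma\sqrt t}2\ \text{ for some }a\neq y_i.$$

The expected number of wrong labels is therefore at most

$$\eta(t)=\sum_{(i,a):\,\mathbf v_{i,a}\ne0}Q\!\left(\frac{\gamma\sqrt t}{2\|\mathbf v_{i,a}\|}\right).$$

This function is nonincreasing. By (3) and property 3,

$$\int_0^\infty\eta(t)\,dt=\frac2{\gamma^2}\sum_{i,a}\|\mathbf v_{i,a}\|^2\le2H.\tag{4}$$

By property 2, the expected squared error of the drift along $\mathbf Z^*$ is at most $\eta(t_j)$ for $j\ge1$, and at most $\ell$ for $j=0$. Also $\Delta_0=1/\ell$, and $\Delta_j\le2(t_j-t_{j-1})$ for $j\ge1$. Thus

$$\frac12\sum_{j<J}\Delta_j\,\mathbf E\|\boldsymbol\mu_j-\mathbf u\|^2\le\frac12+\sum_{j\ge1}(t_j-t_{j-1})\,\eta(t_j)\le\frac12+2H=:D.$$

By monotonicity and (4), the output computed from $\mathbf Z^*_J$ differs from $\mathbf y$ with probability at most

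$$\eta(t_J)\le\frac{2H}{t_J}\le\frac1{2H+3}\le\frac1{D+2}.$$

Lemma 3 now shows that the actual run outputs $\mathbf y$ with probability at least $e^{-2H-5/2}$. $\square$

## Corollary 5

*Proof.* The labeling $\mathbf y$ is $\gamma$-stable, so all runs miss it with probability at most $\delta$. It is the unique maximizer, so it is returned whenever it is found.

On the complete graph, $L=8\Lambda/(\ell(\ell-1))$ and a round costs $O(\ell^2r^2)$. For higher-order networks, it suffices to track the at most $\ell r$ numbers $\langle\mathbf v_{i,a},\mathbf Z_j\rangle$. Their increments are Gaussian given the past, and Lemma 2 computes their means and covariances in polynomial time. $\square$

## Theorem 6

*Proof.* **(a)** Run (1) in $\mathbb R^\ell$ with $t_j=j/\ell$ and $J=\lceil8\ell\ln(\ell+3)\rceil$. Define

$$S_i(\mathbf z,t)=z_i+\kappa_i\,\frac{tb_i+\langle W_i,\mathbf z\rangle}{\|W_i\|}.\tag{5}$$

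Use the drift $(\boldsymbol\mu_j)_i=\tanh S_i(\mathbf Z_j,t_j)$, and output the signs of $S_i(\mathbf Z_J,t_J)$. Each round costs $O(\ell^2)$.

Let $\mathbf y$ have node margins $\boldsymbol\kappa$, and take $\mathbf u=\mathbf y$. At $\mathbf z=t\mathbf y+\sqrt t\,\boldsymbol\xi$, the variable $y_iS_i$ is Gaussian with mean at least $s=(1+\kappa_i^2)t$. Its variance is exactly $s$, because $W_{ii}=0$. Since $(1-\tanh)^2$ is decreasing,

$$\mathbf E(\tanh S_i-y_i)^2\le M(s):=\mathbf E\big(1-\tanh(s+\sqrt s\,\xi)\big)^2 .$$

The function $M(s)$ is the minimum mean-square error for estimating a uniform sign $X$ from $\sqrt sX+\xi$. It is nonincreasing and $M(0)=1$. The identity of Guo, Shamai and Verdú [15] states that $\frac d{ds}I(X;\sqrt sX+\xi)=M(s)/2$, with information measured in nats. As this information is at most $\ln2$, we get $\int_0^\infty M\le2\ln2$. Therefore

$$\frac12\sum_{j<J}\Delta_j\,\mathbf E\|\boldsymbol\mu_j-\mathbf y\|^2\le\frac12\sum_{i=1}^\ell\left(\frac1\ell+\frac{2\ln2}{1+\kappa_i^2}\right)=\frac12+B\ln2=:D.$$

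Along $\mathbf Z^*$, the output is wrong with probability at most $\ell Q(\sqrt{t_J})\le\ell/(\ell+3)^4$. This is below $1/(D+2)$ because $B\le\ell$. Lemma 3 gives success probability at least $e^{-5/2}2^{-B}$.

**(b)** Replace $\kappa_i$ by $1$ in (5), and replace $\tanh$ by the sign function. Now $y_iS_i$ has mean at least $(1+\kappa_i)t$ and variance $2t$. For $t>0$, the expected squared error at node $i$ is at most $4Q\big((1+\kappa_i)\sqrt{t/2}\big)$. At $t=0$ it is at most $4$. By (3), the sum in Lemma 3 is at most

$$2+\sum_i\frac2{(1+\kappa_i)^2}\le2+2B=:D.$$

The final error probability is at most $\ell Q(\sqrt{t_J/2})\le\ell/(2(\ell+3)^2)\le1/(2\ell+4)\le1/(D+2)$. Lemma 3 applies.

**(c)** Let $Y$ be the number of labelings with node margins $\boldsymbol\kappa$. Their output probabilities in (a) sum to at most one, so $Y\le e^32^B$. Applying this to $n$ disjoint copies of the network gives $Y^n\le e^32^{nB}$. Taking $n$th roots and letting $n\to\infty$ gives $Y\le2^B$.

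In a clique of size $s\ge2$ with unit couplings, both constant labelings have node margins $\sqrt{s-1}$. Each clique thus contributes $1$ to $B$ and a factor of at least $2$ to $Y$, so equality holds. $\square$

**Finite precision.** For rational pairwise tables, the bounds of Theorems 4 and 6(a) hold up to constant factors with polynomially many bits. Keep $\mathbf Z$ exact in the analysis, and let the machine compute its drifts from rounded noise increments. These drifts are still functions of the path, so Lemma 3 applies.

In Theorem 4, errors of at most $\epsilon\gamma$ in the fields replace $\gamma$ by $(1-2\epsilon)\gamma$. For $\epsilon=1/(10(H+1))$ this increases $H$ by less than one. In Theorem 6(a), errors of at most $\ell^{-2}$ in the statistics and drifts increase $D$ by $O(1)$, and the final error probability remains $O(\ell^{-3})$ because $t_J \ge 8\ln(\ell+3)$. The rounded increments can be sampled to exponentially small total variation error in polynomial time. This accuracy suffices because $B\le\ell$, and because exhaustive search can be used when $H>\ell\ln r$.

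## Theorem 8

*Proof.* Fix $\mathbf w$ in the unit ball and write $\mathcal L_t=\mathcal L^\gamma(\Gamma(\mathbf w,x_t,\mathbf y_t))$. On a round with an update,

$$\|\mathbf d_t\|\le2,\qquad\langle\mathbf w_t,\mathbf d_t\rangle<\beta\gamma,\qquad\langle\mathbf w,\mathbf d_t\rangle\ge\Gamma(\mathbf w,x_t,\mathbf y_t)\ge\gamma(1-\mathcal L_t).$$

Projection does not increase the distance to $\mathbf w$, so

$$\|\mathbf w_{t+1}-\mathbf w\|^2\le\|\mathbf w_t-\mathbf w\|^2-\alpha\gamma^2(1-\alpha-\beta-\mathcal L_t).$$

The initial distance is at most one. Summing shows that the number of updates is at most

$$\frac1{1-\alpha-\beta}\left(\sum_{t=1}^m\mathcal L_t+\frac1{\alpha\gamma^2}\right).$$

Now consider a mistake without an update. Then $\mathbf y_t$ outscores $\hat{\mathbf y}_t$ and all its own neighbours by at least $\beta\gamma$ under $\mathbf w_t$. So $\mathbf y_t$ is $\beta\gamma$-stable and was missed by every run. Conditionally on $\mathbf w_t$ and $(x_t,\mathbf y_t)$, Theorem 4 bounds the probability of this event by $1/m$. The expected number of such mistakes is at most one.

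The vector $\mathbf w_t$ is independent of $(x_t,\mathbf y_t)$. Hence the probability of a mistake at round $t$ equals the expected risk of the predictor built from $\mathbf w_t$. Averaging over $t$ and taking the infimum over $\mathbf w$ proves the bound.

Each $\mathbf w_t$ is a kernel expansion with at most $2m$ terms. Each round makes one call to $\mathrm{Infer}$ and scores at most $\ell r$ neighbours, which gives the running time. $\square$

## Lemma 9

*Proof.* We use labels in $\{0,1\}$.

**A quadratic score on the wires.** To a gate $c=\mathrm{NAND}(a,b)$ assign Rosenberg's penalty [21],

$$ab-2(a+b)(1-c)+3(1-c).$$

It is zero when the gate is consistent and at least one otherwise. Let $P(\mathbf z)$ be the sum of the penalties, made multilinear using $z^2=z$. Its coefficients have absolute sum $O(N)$. A pair of wires occurs together in at most two gates, so each quadratic coefficient is $O(1)$.

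Let $\mathcal O$ be the set of output wires. Put $\sigma_o=2x_o-1$ and

$$U_x(\mathbf z)=-P(\mathbf z)+\sum_{o\in\mathcal O}\sigma_oz_o .$$

If $x$ has a unique preimage, its wire values $\mathbf z^*$ maximize both terms. Every other $\mathbf z\in\{0,1\}^N$ loses at least one in some term.

**Replication.** Let $s=\lfloor\ell/N\rfloor$. Split the nodes into blocks $V_u$ of size $s$ or $s+1$, and let $\bar y_u$ be the mean label on $V_u$. By multilinearity, $U_x(\bar{\mathbf y})=\mathbf E\,U_x(\mathbf z)$ for independent $z_u\sim\mathrm{Bernoulli}(\bar y_u)$. If $\mathbf y\ne\mathbf y(x)$, some block contains a wrong label, and hence

$$U_x(\mathbf z^*)-U_x(\bar{\mathbf y})\ge\Pr[\mathbf z\ne\mathbf z^*]\ge\frac1{2s}.\tag{6}$$

**The norm.** We write each monomial as a sum of edge tables, and measure it by the Euclidean norm of all table entries.

- The monomial $\bar y_u\bar y_v$ uses the edges between $V_u$ and $V_v$. Its norm is at most $1/s$. Distinct quadratic monomials use disjoint edges.
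- The monomial $\bar y_u$ is spread evenly over the edges leaving $V_u$. There are at least $Ns^2/2$ of these, each with two nonzero entries. Its norm is at most $2/(s\sqrt N)$.

Up to an additive constant, $-P(\bar{\mathbf y})$ therefore has tables $A$ with $\|A\|=O(\sqrt N/s)$. Here we use orthogonality for the quadratic terms and the triangle inequality for the linear terms. Let $A^o$ be the tables of $\bar y_o$, and set

$$\boldsymbol\varphi(x)=\Big(\tfrac1{\sqrt2},\ \big(\sigma_o/\sqrt{2|\mathcal O|}\big)_{o\in\mathcal O}\Big),\qquad\tilde{\mathbf w}=\Big(\sqrt2A,\ \big(\sqrt{2|\mathcal O|}\,A^o\big)_{o\in\mathcal O}\Big).$$

Then $\|\boldsymbol\varphi(x)\|=1$, and $\langle\tilde{\mathbf w},\boldsymbol\phi(x,\mathbf y)\rangle$ equals $\binom\ell2^{-1/2}U_x(\bar{\mathbf y})$ up to an additive constant. Since $|\mathcal O|\le N$,

$$\|\tilde{\mathbf w}\|^2\le2\|A\|^2+\frac{8|\mathcal O|^2}{Ns^2}=O(N/s^2).$$

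Scale $\tilde{\mathbf w}$ into the unit ball using this bound. By (6), the margin is $\Omega(1/(\ell\sqrt N))$. $\square$

## Theorem 10

*Proof.* Given a circuit with $N$ wires, choose the least $\ell$ with $g(\ell)\ge C_0N$. Then $\ell\ge N$, and Lemma 9 gives margin at least $\gamma$. For large $N$ we have $g(\ell)\le2C_0N$. Since $\log\ell=o(g(\ell))$, both $\mathrm{poly}(\ell)$ and $2^{o(g(\ell))}$ are $2^{o(N)}$.

**(a)** We use two published results.

- If 3-SAT restricted to formulas with at most one solution has randomized $O(2^{\epsilon n})$ algorithms for every $\epsilon>0$, then so does 3-SAT [22].
- For every $\epsilon>0$, a 3-CNF on $n$ variables can be rewritten in time $2^{\epsilon n}\mathrm{poly}(n)$ as a disjunction of at most $2^{\epsilon n}$ 3-CNFs on the same variables, each with $O_\epsilon(n)$ clauses [23].

Apply the second result to a formula with at most one solution. Each resulting formula also has at most one solution, and it is evaluated by a circuit with $N=O_\epsilon(n)$ wires. Apply Lemma 9 with $x=1$. Run the assumed inference algorithm up to its time bound, read an assignment from the input blocks, and check it.

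If the original formula is satisfiable, some subformula has exactly one solution, which is found with probability at least $2/3$. If it is unsatisfiable, every check fails. The total time is $2^{\epsilon n+o(n)}$ for every fixed $\epsilon>0$. By the first result, this contradicts ETH.

**(b)** Apply Lemma 9 to $f_n$, for which $N=O(n)$. Draw a uniform input, let $x$ be its image, and label $x$ by $\mathbf y(x)$. This distribution can be sampled in time $\mathrm{poly}(\ell)$ by evaluating the circuit. By injectivity, it is separable with margin $\gamma$.

Train the assumed learner on such samples and apply its predictor to a challenge $x$. With probability at least $1/2$ it returns $\mathbf y(x)$, whose input blocks reveal the preimage. The total time is $2^{o(n)}$, contradicting OWF. $\square$

## Theorem 11

*Proof.* Take a nontrivial $k$-CNF on $n$ variables, without repeated clauses. Let $\mathcal P$ be the set of pairs $a=(C,\boldsymbol\sigma)$, where $C$ is a clause and $\boldsymbol\sigma$ is a satisfying $\pm1$ assignment to its $k_C\le k$ variables. Put

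$$s=3n+k|\mathcal P|+3,\qquad\theta=\frac1{16k|\mathcal P|}.$$

Create a block $V_u$ of $s$ nodes for each variable $u$, with mean label $\bar y_u$. Add one node $z_a$ for each $a\in\mathcal P$. Define

$$\rho_a(\mathbf y)=\sum_{u\in C}\sigma_u\bar y_u-(k_C-1),\qquad F=\sum_u\ \sum_{\substack{i<j\\ i,j\in V_u}}y_iy_j+\theta\sum_{a\in\mathcal P}(1+z_a)\rho_a(\mathbf y).$$

For fixed $k$, this is a pairwise network of size $\mathrm{poly}(n)$.

The second term of $F$ lies in $[-1/4,1/4]$. A nonconstant block loses at least $2(s-1)$ in the first term. So every maximizer is constant on each block. For such labelings, $\rho_a=1$ if the blocks agree with $\boldsymbol\sigma$, and $\rho_a\le-1$ otherwise. Thus $z_a=\operatorname{sign}\rho_a$ at a maximizer, and the second term equals $2\theta$ times the number of satisfied clauses. Finding a maximizer therefore decides satisfiability.

We now bound the node margins at any maximizer.

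- At $z_a$, the signed field is at least $\theta$ and the row norm is $\theta\sqrt{k_C/s}$. We may take $\kappa^2=s/k$.
- Flipping a block node loses at least $2(s-1)-1/2$, so its signed field is at least $s-2$. Its squared row norm is at most $s-1+|\mathcal P|\theta^2/s^2\le s$. We may take $\kappa^2=s-4$.

Consequently,

$$B\le\frac{ns}{s-3}+\frac{k|\mathcal P|}s\le n+2.$$

The assumed algorithm would solve $k$-SAT in time $2^{(1-\epsilon)n}\mathrm{poly}(n)$ for every fixed $k$, contradicting SETH. $\square$

## Theorem 12

*Proof.* We reduce from circuit unsatisfiability, using labels in $\{0,1\}$. Take a NAND circuit with $N\ge2$ wires and output wire $o$. With $P$ as in Lemma 9, put $R(\mathbf z)=P(\mathbf z)+1-z_o$. On $\{0,1\}^N$, this multilinear quadratic is zero at accepting computations and at least one elsewhere. Let the positive integer $s$ be the absolute sum of its coefficients, and set $\ell=2sN$.

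Use one block of $s$ nodes for each wire, and one control block of $sN$ nodes. Let $p$ be the mean label on the control block, and let $q=\frac1N\sum_u\bar y_u$ be the mean over the wire blocks. Define the cost

$$G(\mathbf y)=\ell(1-p)(p+q)+R(\bar{\mathbf y})-R(\mathbf 0)+p\big(R(\mathbf 0)-\tfrac12\big).$$

The given labeling is $\mathbf 0$, and $G(\mathbf 0)=0$.

The first term of $G$ equals $\frac4\ell\sum_{i\text{ control}}\sum_{j\ne i}(1-y_i)y_j$, so its edge tables have norm $O(1)$. The remainder is a multilinear quadratic in the block means, with no constant term and with absolute coefficient sum at most $3s$. As in Lemma 9, each of its monomials has tables of norm $O(1/s)$. Thus $G$ has tables of norm at most an absolute constant $C_1$. It follows that $-G/\big(C_1\binom\ell2^{1/2}\big)$ is the score of a predictor in the unit ball.

If the circuit is satisfiable, set $p=1$ and encode an accepting computation in the wire blocks. This gives $G=-1/2$, so $\mathbf 0$ is not a maximizer of the score.

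If the circuit is unsatisfiable, multilinearity gives $R(\bar{\mathbf y})\ge1$ for all $\mathbf y$. Also,

$$|R(\bar{\mathbf y})-R(\mathbf 0)|\le s\max_u\bar y_u\le sNq=\ell q/2.$$

Hence

$$\begin{aligned}G(\mathbf y)&=\ell(1-p)(p+q)+(1-p)\big(R(\bar{\mathbf y})-R(\mathbf 0)\big)+p\big(R(\bar{\mathbf y})-\tfrac12\big)\\&\ge\ell p(1-p)+\tfrac\ell2(1-p)q+\tfrac p2 .\end{aligned}$$

All three terms are nonnegative. If $p=1$, the last equals $1/2$. If $0<p<1$, the first is at least $1$, because $p$ and $1-p$ are multiples of $2/\ell$. If $p=0$ and $\mathbf y\ne\mathbf 0$, then $q\ge2/\ell$ and the second is at least $1$. So $G(\mathbf y)\ge1/2$ for every $\mathbf y\ne\mathbf 0$, and $\mathbf 0$ has margin at least $1/(2C_1\ell)$. $\square$
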